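# When Stable Matching of Teams Makes Strategic Voting Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In stable matching of teams, the members of a team vote on a ranking, which is then submitted to the Gale-Shapley algorithm. Schmerler, Hazon and Kraus showed that under the Borda rule, on either side of the market, obtaining a preferred partner is easy for one voter and NP-hard for two. The same holds for electing a Borda winner without any market. We ask whether the market can itself be a source of hardness, and whether its two sides can differ. Both answers are positive, already for one voter.

Under the Schulze rule, with ties broken against the preferred candidate, electing that candidate is known to be easy. We show that obtaining her as a partner is NP-complete on the proposing side, even if only two partners are attainable. We then consider all rules that score a candidate by summing a fixed, efficiently computable, nondecreasing function of his pairwise margins, with lexicographic tie-breaking. For one voter the proposing side is always easy, and we prove a complete dichotomy for the proposed-to side. In particular, among the rules given by strictly increasing functions, every rule other than Borda is NP-complete to manipulate on the proposed-to side.

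## 1 Introduction

A participant in a matching market is often a group, such as a project team looking for an advisor or a committee filling a position. The group must submit a single ranking, and it may vote to produce one. Schmerler, Hazon and Kraus [17] introduced the resulting manipulation problem. A member of the team knows the other ballots and the rest of the market, and wants the Gale-Shapley (GS) algorithm to match the team with a particular partner. As usual, the proposing agents are called men and the others women.

Their analysis concerns the Borda rule. One manipulator can be handled in polynomial time on both sides, and the problem for two is NP-complete on both sides. In their hardness proofs every agent on the opposite side ranks the team first, so the team simply receives its Borda winner. All of the hardness therefore comes from the voting rule.

This raises the question that we study. *Can a voting rule that is easy to manipulate become hard to manipulate because its output is used for matching, and can this depend on the side of the team?*

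A small market shows why the sides might differ. A team on the women's side receives proposals from $x$ and $d$. A third man, $p$, is held by another woman, who would drop him for $d$. If the team submits $p\succ x\succ d$, it rejects $d$, who displaces $p$, and the team obtains $p$. If it submits $p\succ d\succ x$, it rejects $x$, who goes to an unmatched woman, and the team is left with $d$. A manipulator must therefore control the runner-up as well as the winner. On the men's side, she only needs her candidate to outrank the other attainable partners.

We show that for every rule, electing a winner reduces to manipulation from the men's side, which reduces to manipulation from the women's side. Each of the two steps can turn an easy problem into a hard one. The table gives the results for one unweighted manipulator and lexicographic tie-breaking. The "Winner" column and the entries for Borda were previously known.

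| Rule | Winner | Men's side | Women's side |
|---|---|---|---|
| Positional scoring rules, maximin, Copeland$^\alpha$ with $\alpha\in\{0,\frac12,1\}$ | P | P | P |
| Copeland$^\alpha$ with any other rational $\alpha\in[0,1]$ | P | P | NP-complete |
| Strictly increasing margin rules other than Borda | P | P | NP-complete |
| Schulze, with ties broken against the preferred candidate | P | NP-complete | NP-complete |

A *margin rule* gives each candidate the sum of $\varphi(t)$ over his pairwise margins $t$, for a nondecreasing function $\varphi$. The identity function gives Borda, and a step function gives Copeland.

There are two main contributions. Theorem 2 shows that it is NP-complete for a voter to make one given candidate defeat another under the Schulze rule, although it is easy to decide whether she can make a candidate defeat all others. Theorem 4 classifies every margin rule, for a single manipulator of any fixed weight. It shows that the tractability of Borda on the women's side depends on Borda's equal increments.

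## 2 Related Work

The closest work is [17], whose model we use. Pini et al. [16] design matching procedures that are hard to manipulate, in part by building in voting rules that are already hard. We keep the GS algorithm and use voting rules that are easy.

Our algorithms use the greedy method of Bartholdi, Tovey and Trick [1] for a single manipulator. With two manipulators, electing a winner is NP-complete for Borda [2, 4], and for Copeland$^\alpha$ with $\alpha\notin\{0,\frac12,1\}$ [7]. The same values of $\alpha$ appear here with only one manipulator.

For the Schulze rule [18], Parkes and Xia [15] solved single-voter manipulation in polynomial time, and Gaspers et al. [9] extended this to coalitions. Müller and Kosub [14] covered weighted coalitions in both the unique-winner and the co-winner models. The need to cut paths in one direction while preserving a path in the other was identified by Menton and Singh [13], in their study of control. Encoding clauses as consecutive choices along a path goes back to the forbidden-pairs problem [8], and it has recently been used for nominee selection under the Schulze rule [3]. In our setting the candidates are fixed and only ballots are added.

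On the matching side, we use the strategy-proofness of GS for men [6]. The role of a woman's second-best proposal is known from Vaish and Garg [19] and from [17, Corollary 2]. Gonczarowski and Thomas [11] describe the match of a proposed-to agent by means of a forest. Our Lemma 3 is a convenient form of these ideas, and we prove it for completeness.

## 3 Preliminaries

There are $k$ men $M$ and $k$ women $W$, with complete strict preferences over each other. In the GS algorithm, each man proposes down his list until he is held, and each woman holds her best proposer so far. One agent, a man $\hat m$ or a woman $\hat w$, is a team. The preferences of all other agents form the *market*, and the agents on the opposite side form the set $C$ of *candidates*.

The honest members of the team cast a profile $\mathcal L$ of strict orders over $C$, and the manipulators add their ballots. A ballot of *weight* $\omega$, a fixed positive integer, is counted $\omega$ times. Weights are $1$ unless stated otherwise. A social welfare function (SWF) $\mathcal F$ turns all the ballots into the team's ranking. Ties are broken lexicographically, so a reduction chooses the tie-breaking order by naming the candidates.

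**Definition 1.** We are given $\mathcal L$, the manipulators, and a preferred candidate $p$. The problem WIN asks whether the manipulators can make $\mathcal F$ rank $p$ first. In MnM-m and MnM-w we are also given a market, with the team on the men's or the women's side respectively. These problems ask whether the manipulators can make GS match the team with $p$.

The *margin* $N(c,d)$ is the number of honest voters who prefer $c$ to $d$, minus the number who prefer $d$ to $c$. The *final margin* $N'(c,d)$ also counts the manipulators. All margins in a profile have the same parity. Conversely, any integers $N(c,d)=-N(d,c)$ of a common parity are the margins of some profile, which can be built in time polynomial in $k$ and $\max|N(c,d)|$ [5, 12]. Our reductions therefore specify only margins.

If $\mathcal F$ is computable in polynomial time, all three problems are in NP. The proofs of the lemmas appear in the appendix.

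## 4 Men's Side

For a team on the men's side, the market is summarized by a set of attainable partners.

**Lemma 1** (a consequence of [6]). *Every market determines a nonempty set $A\subseteq W$, computable in polynomial time, such that $\hat m$ is always matched with his highest-ranked member of $A$. For every nonempty $A$, such a market can be built in polynomial time.*

Thus MnM-m asks whether $p\in A$ can be ranked above the rest of $A$, and WIN is the case $A=W$.

### 4.1 Monotone Score Rules

Consider one manipulator of weight $\omega$, with ballot $\ell$.

**Definition 2.** An SWF is a *monotone score rule* if it ranks the candidates by scores of the form
$$s(c,\ell)=g_c(\{d: d\text{ is below }c\text{ in }\ell\}),$$
where each $g_c$ is rational-valued, nondecreasing under inclusion, and computable in polynomial time given $\mathcal L$.

Positional scoring rules (with efficiently computable rational score vectors), maximin and Copeland$^\alpha$ are examples. We compare pairs (score, candidate) first by score and then by the tie-breaking order.

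**Lemma 2** (essentially due to [1]). *Suppose we are given the top part of a ballot, a set $B$ of unplaced candidates, and a pair $(T,x)$. In polynomial time we can find a completion $\ell$ with $(s(c,\ell),c)\le(T,x)$ for all $c\in B$, or determine that none exists.*

**Theorem 1.** *For every monotone score rule, MnM-m with one manipulator of any fixed weight is in P.*

*Proof.* If $p\notin A$, the answer is no. Otherwise, moving $p$ to the top of a ballot does not lower her score and does not raise any other score. So place $p$ first, and apply Lemma 2 to $B=A\setminus\{p\}$ and the pair $(g_p(C\setminus\{p\}),p)$. ∎

### 4.2 The Schulze Rule

The *strength* of a path of candidates is the least final margin along it. Let $\mathrm{str}(c,d)$ be the greatest strength of a path from $c$ to $d$. Candidate $c$ *defeats* $d$ if $\mathrm{str}(c,d)>\mathrm{str}(d,c)$, and this relation is a strict partial order [18]. The *Schulze SWF* computes the relation once. It then repeatedly outputs the lexicographically first remaining candidate whom no remaining candidate defeats.

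Suppose that $p$ is last in the tie-breaking order. Then $p$ is output only when she is the unique undefeated remaining candidate, and by transitivity she then defeats all the remaining ones. Hence $p$ is ranked above a candidate exactly when she defeats that candidate. In this case WIN is the unique-winner manipulation problem, which is in P for any number of manipulators and any weights [9, 14, 15].

**Theorem 2.** *The following hold even for markets with $|A|=2$.*

1. *For the Schulze SWF and any fixed positive number of unweighted manipulators, MnM-m is NP-complete, even when $p$ is last in the tie-breaking order.*
2. *For one manipulator of any fixed weight $\omega\ge3$, MnM-m is NP-hard for every SWF that ranks $c$ above $d$ whenever $c$ defeats $d$.*

The second part holds however ties are resolved. In both parts, the manipulators must strengthen a path from $p$ to her rival without letting the rival reuse pieces of that path to get back to $p$.

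*Proof.* We reduce from Monotone SAT, in which each clause has only positive or only negative literals [10]. We may assume that there are $a\ge1$ positive and $a'\ge1$ negative clauses, all nonempty. Let $n$ be the total weight of the manipulators, and let $\lambda=2n+2$. Let $\varepsilon=0$ in part 1 and $\varepsilon=2$ in part 2, so that $n>\varepsilon$.

The candidates are $p$, the junctions $u_0,\dots,u_a$ and $v_0,\dots,v_{a'}$, and one candidate for every occurrence of a variable in a clause. Write $b=v_{a'}$. We define the following arcs, where an arc $c\to d$ specifies $N(c,d)$.

- *Light arcs* have margin $\lambda$. They are $u_{i-1}\to o\to u_i$ for each occurrence $o$ in the $i$-th positive clause, $v_{i-1}\to o\to v_i$ for each occurrence $o$ in the $i$-th negative clause, and the *bridge* $u_a\to v_0$.
- *Heavy arcs* have margin $\lambda+2n$. They are $u_a\to p$, $b\to v_0$, and $o^-\to o^+$ whenever $o^-$ is a negative and $o^+$ a positive occurrence of the same variable.
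- The arc $p\to u_0$ has margin $\lambda-\varepsilon$, and the arc $b\to p$ has margin $\lambda+\varepsilon$.

Pairs not joined by an arc have margin $0$. All margins are even. By Lemma 1, choose a market with $A=\{p,b\}$.

Suppose first that the formula has a satisfying assignment. Let $U$ consist of $p$, the junctions $u_i$, and all occurrences of true variables. No heavy arc enters $U$ from outside. Choose a satisfied occurrence in each clause. These choices define a path $Q$ from $p$ to $b$, which lies inside $U$ before the bridge and outside $U$ after it.

Let every manipulator rank $U$ above its complement and rank the candidates of $Q$ in path order. Then $\mathrm{str}(p,b)\ge\lambda-\varepsilon+n$. Every path from $b$ to $p$ enters $U$, so $\mathrm{str}(b,p)\le\lambda+\varepsilon-n$. Since $n>\varepsilon$, candidate $p$ defeats $b$, and the team obtains $p$.

Conversely, suppose that some ballots put $p$ above $b$. In part 1 this means that $p$ defeats $b$, and in part 2 it implies that $b$ does not defeat $p$. In both parts,
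$$\mathrm{str}(p,b)\ge \mathrm{str}(b,p)\ge\lambda+\varepsilon-n>n. \tag{1}$$
An ordered pair that is not an arc has final margin at most $n$. Hence a strongest simple path $Q$ from $p$ to $b$ uses only arcs. It passes through one occurrence in every positive clause and then crosses the bridge. It cannot return to a positive occurrence, since it would need the bridge again. It therefore continues through one occurrence in every negative clause.

Assume that $Q$ contains a positive occurrence $o^+$ and a negative occurrence $o^-$ of the same variable. Let $\eta\le\lambda+n$ be the least final margin of a light arc on $Q$. The path
$$b\to v_0\leadsto o^-\to o^+\leadsto u_a\to p,$$
where $\leadsto$ follows $Q$, uses only heavy arcs and light arcs of $Q$. Heavy arcs have final margin at least $\lambda+n$, so
$$\mathrm{str}(b,p)\ge\eta\ge\mathrm{str}(p,b).$$
In part 1 this is a contradiction. In part 2 we have $\eta\in\{\lambda-n,\lambda+n\}$, and (1) forces $\eta=\lambda+n$. The first arc of $Q$ gives $\mathrm{str}(p,b)\le\lambda-2+n$, so $b$ defeats $p$, which is again a contradiction.

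The occurrences on $Q$ are therefore consistent, and they yield a satisfying assignment. ∎

## 5 Women's Side

On the women's side, the market is summarized by two sets: the rivals who may serve as runner-up, and the rivals who may not. If $\hat w$ receives only one proposal under some ranking, then her ranking is never consulted and her match is fixed. We call such a market *trivial*.

**Lemma 3.** *Given a nontrivial market and a man $p$, we can compute in polynomial time disjoint sets $I,D\subseteq M\setminus\{p\}$ such that $\hat w$ is matched with $p$ if and only if*

$(\ast)$ *among the men in $\{p\}\cup I\cup D$, she ranks $p$ first and a member of $I$ second.*

Every condition of this form with $I\neq\emptyset$ occurs in some market.

**Lemma 4.** *Given $p$ and disjoint sets $I,D\subseteq M\setminus\{p\}$ with $I\neq\emptyset$, we can build in polynomial time a market in which $\hat w$ is matched with $p$ if and only if $(\ast)$ holds.*

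**Corollary 1.** *For every SWF, WIN reduces to MnM-m, and MnM-m reduces to MnM-w, with no change to the election. In particular, the hardness results of Theorem 2 carry over to MnM-w.*

*Proof.* For the first reduction, take $A=W$ in Lemma 1. For the second, take $I=A\setminus\{p\}$ and $D=\emptyset$ in Lemma 4. If $p\notin A$ or $A=\{p\}$, use instead a trivial market with the appropriate fixed match. ∎

### 5.1 Gradual Rules

Condition $(\ast)$ bounds the score of the runner-up from both sides, whereas Lemma 2 handles only upper bounds. We can overcome this when scores never skip a value.

**Definition 3.** A monotone score rule is *gradual* for weight $\omega$ if, for all $\mathcal L$, $c$, $S$ and $d$, no value of $g_c$ lies strictly between $g_c(S)$ and $g_c(S\cup\{d\})$.

For a gradual rule, we can list all values of $g_c$ by moving $c$ from the bottom of any ballot to the top. Positional scoring rules are gradual, because $g_c(S)$ depends only on $|S|$. Maximin is gradual for weight $1$, because the only possible values of $g_c$ are $\min_d N(c,d)\pm1$.

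Algorithm 1 guesses the runner-up and his score, satisfies the upper bounds greedily, and then raises the runner-up.

**Algorithm 1** (one manipulator, gradual rule, nontrivial market).

1. Compute $I$ and $D$ by Lemma 3.
2. For each $x\in I$:
   - *Phase 1.* Apply Lemma 2 to the top part $(x,p)$, the set $(I\cup D)\setminus\{x\}$, and the pair $(g_x(C\setminus\{x\}),x)$. If this produces a successful ballot, return it.
   - *Phase 2.* For each value $T$ of $g_x$, apply Lemma 2 to the top part $(p)$, the set $I\cup D$, and the pair $(T,x)$. If there is a completion, move $x$ up one place at a time until his score is $T$ or he is second. If the resulting ballot is successful, return it.
3. Return false.

**Theorem 3.** *If a rule is gradual for weight $\omega$, then MnM-w with one manipulator of weight $\omega$ is in P.*

*Proof.* Trivial markets are decided by one run of GS. Algorithm 1 runs in polynomial time and returns only successful ballots. Suppose that a ballot $\ell$ is successful. Let $x\in I$ be the runner-up in $(\ast)$, and let $T=s(x,\ell)$.

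Suppose that $T\le g_x(C\setminus\{p,x\})$. Moving $p$ to the top of $\ell$ gives a completion of the kind sought in phase 2, so the algorithm finds one. In it, $x$ has score at most $T$, while in second place he would have at least $T$. Since the rule is gradual, raising $x$ reaches exactly $T$. No other score increases, and $p$ has his maximum score. Thus $(\ast)$ holds.

Otherwise, $x$ is above $p$ in $\ell$, and $T=g_x(C\setminus\{x\})$ since the rule is gradual. Move $x$ and $p$ to the first two places. This preserves the score of $x$, does not lower that of $p$, and does not raise any other. So phase 1 finds a completion, and it satisfies $(\ast)$. ∎

### 5.2 Margin Rules

**Definition 4.** Let $\varphi:\mathbb Z\to\mathbb Q$ be nondecreasing, with $\varphi(t)$ computable in time polynomial in $|t|$. The *margin rule* $\mathcal F_\varphi$ ranks the candidates by the score $\sum_{d\ne c}\varphi(N'(c,d))$.

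For one manipulator of weight $\omega$, define
$$\mathrm{lo}(t)=\varphi(t-\omega),\qquad \mathrm{hi}(t)=\varphi(t+\omega),\qquad \Delta(t)=\mathrm{hi}(t)-\mathrm{lo}(t).$$
If $N(c,d)=t$, then $c$ earns $\mathrm{hi}(t)$ from this pair when the manipulator ranks him above $d$, and $\mathrm{lo}(t)$ otherwise. We call $\Delta(t)\ge0$ the *gain*. Every margin rule is a monotone score rule, so WIN and MnM-m are in P by Theorem 1.

**Theorem 4.** *Fix a margin rule $\mathcal F_\varphi$ and consider one manipulator of fixed weight $\omega$.*

1. *If any two nonzero gains $\Delta(t),\Delta(t')$ with $t\equiv t'\pmod 2$ are equal, then MnM-w is in P.*
2. *Otherwise MnM-w is NP-complete, even when $p$ is last in the tie-breaking order.*

The reduction for part 2 forces the runner-up $x$ to have an exact score. Because two gains differ, this determines how many candidates are above $x$, and it also forces one particular candidate to be among them. That candidate in turn forces a sequence of others to be above $x$. Their scores are low enough only if the remaining places above $x$ hold a vertex cover.

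**The constants.** Choose margins $t_\gamma\equiv t_\beta\pmod 2$ with gains $0<\gamma<\beta$. Adding a constant to $\varphi$ does not change the rule, so assume that $\mathrm{lo}(t_\beta)=0$. Then
$$\mathrm{hi}(t_\beta)=\mathrm{lo}(t_\beta+2\omega)=\beta,\qquad \mathrm{hi}(t_\beta-2\omega)=0.$$
Let
$$\mathcal T=\{t_\gamma,\ 2\omega-t_\gamma,\ t_\beta+2\omega,\ t_\beta-2\omega\}.$$
Choose $t_\delta\in\mathcal T$ with the least gain $\delta$, so that $0\le\delta\le\gamma<\beta$. If $\Delta(t_\beta-2\omega)=0$, choose $t_\delta=t_\beta-2\omega$.

**The election.** We reduce from Vertex Cover [10], with a graph $(V,E)$ and a budget $1\le h\le|V|$. Adding isolated vertices does not affect the answer.

The candidates are $p,x,y$, the vertices, the *checkers* $z_1,\dots,z_q$ with $q=2|E|+2$, and a set $H$ of *helpers*. Checkers $z_{2i-1}$ and $z_{2i}$ belong to the $i$-th edge, and the last two checkers have no edge. Each helper has one *owner* in $\{p,y,z_1,\dots,z_q\}$. The margins are as follows.

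- $N(x,z_q)=t_\gamma$, and $N(x,d)=t_\beta$ for every other $d$.
- $N(z_i,d)=t_\beta$ if $d$ is $p$, a checker $z_j$ with $j<i$, or an endpoint of the edge of $z_i$. For every other $d\in V\cup\{y\}$, $N(z_i,d)=t_\delta$.
- $N(y,d)=t_\beta$ for $d\in V\cup\{p\}$, and $N(p,v)=t_\beta-2\omega$ for $v\in V$.
- Against a helper that they do not own, $p$ has margin $t_\beta-2\omega$, while $y$ and the checkers have margin $t_\beta$. The owner's margin is chosen in Lemma 5.
- Each pair inside $V\cup H$ has margin $t_\beta$ in an arbitrary direction.

For $K\subseteq V$ with $|K|=h$, define the ballot
$$\ell_K=(p,\ H,\ K,\ z_1,\dots,z_q,\ x,\ V\setminus K,\ y),$$
where each set is ordered arbitrarily. For $c\in\{p,x,y,z_{q-1},z_q\}$, the score $s(c,\ell_K)$ does not depend on $K$, and we denote it by $\sigma(c)$. For a checker $z_i$ with edge $e$, there is a number $\sigma(z_i)$, independent of $K$, such that
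$$s(z_i,\ell_K)=\sigma(z_i)-(\beta-\delta)(|K\cap e|-1). \tag{2}$$
We call $\sigma$ the *nominal score*. The helpers serve to align the nominal scores.

**Lemma 5.** *In polynomial time we can add isolated vertices and choose the helpers so that, for $T=\sigma(x)$,*
$$\sigma(p)=T+\gamma,\qquad \sigma(y)=\sigma(z_1)=\dots=\sigma(z_q)=T.$$
*Moreover, $N(z_q,f)\in\mathcal T$ for every helper $f$ owned by $z_q$. All margins have the parity of $t_\beta$ and are bounded by a constant depending only on $\varphi$ and $\omega$.*

*Proof of Theorem 4.* For part 1, recall that the honest margins share a parity. Hence there is a number $\beta>0$ such that all gains in the instance are $0$ or $\beta$. Any two values of $g_c$ differ by a multiple of $\beta$, and one step changes $g_c$ by at most $\beta$. The rule is therefore gradual, and Theorem 3 applies.

For part 2, use the election above and the market of Lemma 4 with $I=\{x\}$ and $D=\{y,z_1,\dots,z_q\}$. Put $x$ first and $p$ last in the tie-breaking order. A ballot is then successful exactly when its scores satisfy
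$$s(p)>s(x)\ge s(d)\qquad\text{for all }d\in D. \tag{3}$$
If the graph has a vertex cover of size at most $h$, extend it to a set $K$ of size $h$. By (2) and Lemma 5, the ballot $\ell_K$ satisfies (3).

Conversely, fix a ballot that satisfies (3). From now on, "above" and "below" refer to this ballot. Define
$$\mathrm{loss}(c)=\sum_{d\text{ above }c}\Delta(N(c,d)),$$
which is the maximum possible score of $c$ minus his actual score. Let $\mathrm{loss}_0(c)$ be that maximum minus $\sigma(c)$. Let $a=1+|H|+h+q$, which is the number of candidates preceding $x$ in every $\ell_K$.

*Step 1: exactly $a$ candidates are above $x$, and $z_q$ is one of them.* The ballots $\ell_K$ put $p$ first and $y$ last, so $s(p)\le T+\gamma$ and $s(y)\ge T$. By (3), $T\le s(x)<T+\gamma$. Since $\mathrm{loss}_0(x)=(a-1)\beta+\gamma$, we get
$$(a-1)\beta<\mathrm{loss}(x)\le(a-1)\beta+\gamma.$$
This interval contains no multiple of $\beta$, so $z_q$ is above $x$. It follows that exactly $a-1$ other candidates are above $x$, and that $s(x)=T$. Condition (3) now gives
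$$\mathrm{loss}(z_i)\ge\mathrm{loss}_0(z_i)\qquad\text{for all }i. \tag{4}$$

*Step 2: $p$, the other checkers, and all helpers not owned by $z_q$ are above $z_q$.* Let $G=\{p\}\cup H\cup\{z_1,\dots,z_{q-1}\}$, and write $\Delta_d=\Delta(N(z_q,d))$. We have $\Delta_d=\delta$ for $d\in V\cup\{y\}$. We have $\Delta_d\ge\delta$ for $d\in G$, by Lemma 5 and the choice of $t_\delta$. At most $a-1$ candidates are above $z_q$, and $x$ is not among them. Therefore
$$\mathrm{loss}(z_q)\le(a-1)\delta+\sum_{d\in G,\ d\text{ above }z_q}(\Delta_d-\delta),$$
whereas
$$\mathrm{loss}_0(z_q)=(a-1)\delta+\sum_{d\in G}(\Delta_d-\delta).$$
By (4), every $d\in G$ with $\Delta_d>\delta$ is above $z_q$. All the candidates named in this step have $\Delta_d=\beta>\delta$.

*Step 3: the set $K$ of members of $V\cup\{y\}$ above $x$ has size $h$.* Suppose that $r$ helpers are below $x$. By Steps 1 and 2, they are all owned by $z_q$, and $|K|=h+r$. The checker $z_{q-1}$ is above both $z_q$ and $x$. His gain is $\beta$ against each of these $r$ helpers and $\delta$ against each member of $K$. Hence
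$$\mathrm{loss}(z_{q-1})\le\mathrm{loss}_0(z_{q-1})-r\beta+r\delta.$$
By (4), $r=0$.

*Step 4: $K$ meets every edge.* Suppose that $K$ misses the edge whose checkers are $z_j$ and $z_{j+1}$. Let $z_i$ be the highest of $z_j,\dots,z_q$ in the ballot. Every candidate above $z_i$ belongs to $\{p\}\cup H\cup K\cup\{z_1,\dots,z_{j-1}\}$. If $z_i$ has an edge $e$, then
$$\mathrm{loss}(z_i)-\mathrm{loss}_0(z_i)\le-(i-j)\beta+(\beta-\delta)(|K\cap e|-1).$$
If $z_i$ has no edge, the same bound holds without the last term. For $i\in\{j,j+1\}$, the right side is at most $-(\beta-\delta)<0$. For $i\ge j+2$, it is at most $-2\beta+(\beta-\delta)<0$. Both cases contradict (4).

Thus $K\setminus\{y\}$ is a vertex cover of size at most $h$. ∎

**Corollary 2.** *Let $\mathcal F_\varphi$ be a margin rule with $\varphi$ strictly increasing. Either $\mathcal F_\varphi$ is the Borda rule, or MnM-w is NP-complete for one unweighted manipulator.*

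*Proof.* All gains are positive. In case 1 of Theorem 4, $\varphi$ is therefore affine and increasing on the even integers, and also on the odd integers. The final margins share a parity, so $\mathcal F_\varphi$ ranks the candidates by $\sum_{d\ne c}N'(c,d)$. This sum is twice the Borda score of $c$, minus a term that is the same for all candidates. ∎

Copeland$^\alpha$ is the margin rule in which $\varphi(t)$ equals $1$, $\alpha$ or $0$ according as $t$ is positive, zero or negative.

**Corollary 3.** *Consider MnM-w for Copeland$^\alpha$, with rational $\alpha\in[0,1]$ and one manipulator of fixed weight $\omega$. It is in P if $\alpha\in\{0,1\}$, or if $\alpha=\frac12$ and $\omega=1$. It is NP-complete in all other cases.*

*Proof.* If $\alpha\in\{0,1\}$, all gains are $0$ or $1$. Let $0<\alpha<1$. For $\omega=1$, the nonzero gains are $\Delta(-1)=\alpha$, $\Delta(1)=1-\alpha$ and $\Delta(0)=1$. For $\omega\ge2$, we have $\Delta(\omega)=1-\alpha$ and $\Delta(\omega-2)=1$. Apply Theorem 4. ∎

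In particular, the standard Copeland rule ($\alpha=\frac12$) separates the two sides for a team member whose ballot counts twice.

## 6 Conclusion and Future Work

A matching market can make strategic voting hard in two ways. On the men's side, candidates whom the team cannot obtain still affect the comparison of those it can, and this makes the Schulze rule hard. On the women's side, the manipulator may also have to give a runner-up an exact score. For a margin rule, this is hard as soon as two nonzero gains at margins of the same parity differ.

Our hardness results are worst-case results, and their behavior in random markets is open. Theorem 2 also leaves open the case of unweighted Schulze manipulators when every tie is resolved in their favor. Finally, it would be interesting to know whether the additive guarantees of [17], which use a constant number of extra manipulators, extend from Borda to other margin rules.

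## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Let $A$ be the set of women that $\hat m$ obtains under some ranking. No man can obtain a better partner in GS by misreporting [6]. Hence under any ranking $\hat m$ obtains his highest-ranked member of $A$. In particular, $w\in A$ exactly when he obtains $w$ by ranking her first, so $k$ runs of GS compute $A$.

Given a nonempty $A$, let its members rank $\hat m$ first. Pair each other woman with a distinct man other than $\hat m$, and let the two rank each other first. Agents who rank each other first are always matched, so the attainable set is exactly $A$. ∎

### A.2 Proof of Lemma 2

Fill the ballot from the top. At each step, place any candidate who is outside $B$, or whose bound holds when all other unplaced candidates are below him. If this fills the ballot, all bounds hold.

Suppose that the process stops with a nonempty set $U$ of unplaced candidates. In any completion of the given top part, the highest member $c$ of $U$ has score at least $g_c(U\setminus\{c\})$. Since $c$ could not be placed, he belongs to $B$ and violates his bound. ∎

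### A.3 Proof of Lemma 3

Call a sequence of proposals and rejections an *execution* if all agents other than $\hat w$ behave as in GS, while $\hat w$ may hold or reject any of her proposers. An execution is *complete* if every man is held or has exhausted his list.

**Claim.** *Let $\mathcal E'$ be complete. Suppose that in an execution $\mathcal E$, $\hat w$ rejects no man whom she holds at the end of $\mathcal E'$. Then every proposal of $\mathcal E$ occurs in $\mathcal E'$.*

Suppose not, and let $m$ make the first proposal of $\mathcal E$ that is missing from $\mathcal E'$. At the end of $\mathcal E'$ he is held by some woman $w$, and $w$ has already rejected him in $\mathcal E$. By assumption $w\ne\hat w$. So earlier in $\mathcal E$ she received a proposal from a man whom she prefers to $m$. That proposal also occurs in $\mathcal E'$, and she cannot end $\mathcal E'$ holding $m$. This proves the claim.

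For $S\subseteq M$, let the *$S$-run* be a complete execution in which $\hat w$ holds all proposers from $S$ and rejects all others. By the claim, its set of proposals does not depend on their order. Let $O$ be the set of men who propose to $\hat w$ in the $\{p\}$-run. Define
$$I=\{x\neq p:\text{ both $p$ and $x$ propose to $\hat w$ in the $\{p,x\}$-run}\},\qquad D=O\setminus(I\cup\{p\}).$$
These sets are computable in polynomial time, and the claim gives $I\subseteq O$.

Suppose that GS matches $\hat w$ with $p$. Applying the claim in both directions shows that her set of proposers is $O$. Since the market is nontrivial, $O$ has a second-best member $x$, and its best member is $p$. Neither $p$ nor $x$ is rejected by $\hat w$ before both have proposed to her. Applying the claim to this initial part of GS and the $\{p,x\}$-run gives $x\in I$. Thus $(\ast)$ holds.

Conversely, suppose that $(\ast)$ holds with runner-up $x\in I$. As long as $\hat w$ has not rejected $p$, all her proposers lie in $O$, by the claim. She prefers none of them to $p$. Hence she never rejects $p$, and all her proposers lie in $O$.

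Suppose that $p$ never proposes to her. Then she never rejects $x$ either, so every proposal of GS occurs in the $\{p,x\}$-run. At the end of that run $\hat w$ holds two men, so some other woman has received no proposal. This is impossible, because GS matches every woman. Hence $p$ proposes to $\hat w$ and is her match. ∎

### A.4 Proof of Lemma 4

The women are $\hat w$ and one woman $w_m$ for each $m\ne p$, who ranks $m$ first. The men's lists begin as follows.

- A man $m\in I\cup D$ lists $\hat w$ and then $w_m$.
- Any other man $m\neq p$ lists $w_m$.
- The man $p$ lists the women $w_d$ for $d\in D$, and then $\hat w$.

All lists are completed arbitrarily. No man $m\ne p$ ever goes past $w_m$. The market is nontrivial, because $\hat w$ receives first-round proposals from $I$ and also from $D$, or from $p$ if $D=\emptyset$.

In the $\{p\}$-run, and in the $\{p,x\}$-run for $x\in I$, every $d\in D$ moves on to $w_d$. So $p$ is rejected by all these women and proposes to $\hat w$. In the $\{p,d\}$-run for $d\in D$, only $p$ can propose to $w_d$, so he never reaches $\hat w$. The men outside $\{p\}\cup I\cup D$ never propose to $\hat w$. The sets constructed in the proof of Lemma 3 are therefore the given $I$ and $D$. ∎

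### A.5 Proof of Lemma 5

Start with $H=\emptyset$. The *deficit* of a candidate in $\{p,y,z_1,\dots,z_q\}$ is his required nominal score minus his current one. The required score is $\sigma(x)+\gamma$ for $p$ and $\sigma(x)$ for the others.

Let $\nu=|V|-h+1$. Since $\mathrm{hi}(-t_\gamma)=\mathrm{lo}(2\omega-t_\gamma)$, we have
$$\sigma(x)=\mathrm{lo}(t_\gamma)+\nu\beta,\qquad \sigma(z_q)=h\,\mathrm{lo}(t_\delta)+\nu\,\mathrm{hi}(t_\delta)+\mathrm{lo}(2\omega-t_\gamma).$$
The ratio $\mathrm{hi}(t_\delta)/\beta$ is a fixed rational. By adding a bounded number of isolated vertices, we make $\nu\,\mathrm{hi}(t_\delta)$ an integer multiple of $\beta$. The deficit of $z_q$ is then an integer combination of
$$\Phi_0=\{\mathrm{lo}(t):t\in\mathcal T\},$$
a set that contains $\beta$. Every other deficit is an integer combination of the fixed finite set
$$\Phi=\{\mathrm{lo}(\pm t),\ \mathrm{hi}(\pm t):t\in\mathcal T\cup\{t_\beta\}\}\supseteq\Phi_0.$$
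The coefficients can be read off the construction, and they are $O(|V|+|E|)$ in absolute value.

In $\ell_K$, a helper is below $p$ and above $x$, $y$ and all checkers. He therefore contributes $0$ to every nominal score except his owner's. He contributes $\varphi(u)$ to his owner if we set the owner's margin to $u-\omega$ when the owner is $p$, and to $u+\omega$ otherwise. Thus one helper can add any chosen member of $\Phi$ to one owner's nominal score, using a bounded margin of the correct parity. For the owner $z_q$, members of $\Phi_0$ require only margins in $\mathcal T$.

It remains to make the coefficients nonnegative. If $u$ and $u'$ are rationals of opposite signs, then $iu+ju'=0$ for some positive integers $i,j$, and so $-u=(i-1)u+ju'$. Hence, over a fixed finite set of rationals containing both signs, every integer combination can be rewritten with nonnegative integer coefficients. The sum of the absolute values of the coefficients grows by at most a constant factor. There are two cases.

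1. Suppose that $\Delta(t_\beta-2\omega)>0$. Then $\Phi_0$ contains both $\beta>0$ and $\mathrm{lo}(t_\beta-2\omega)<0$, and the rewriting applies directly.
2. Suppose that $\Delta(t_\beta-2\omega)=0$, so that $t_\delta=t_\beta-2\omega$. Rewrite the deficit of $z_q$ over $\Phi_0\cup\{-\beta\}$, and the other deficits over $\Phi\cup\{-\beta\}$. Let $J$ be the largest coefficient of $-\beta$, and add $J$ isolated vertices. Each raises $\sigma(x)$ by $\beta$. The other nominal scores are unchanged, since $\mathrm{hi}(t_\beta-2\omega)=\mathrm{lo}(t_\beta)=0$. Every deficit thus increases by $J\beta$, which cancels all uses of $-\beta$.

In both cases, each deficit is now a sum of polynomially many members of $\Phi$, and that of $z_q$ uses only members of $\Phi_0$. Adding one helper for each summand completes the construction. ∎
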